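# No finite-letter criterion for heralded exact one-way key distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Wilde identified a class of bipartite states, described by semidefinite constraints, from which one-way communication cannot produce a perfect secret bit with any nonzero probability. We prove that no description of this kind captures all such states. For every integer $r\ge2$ we construct a semialgebraic curve of states, indexed by $p\in(0,1)$, in which Alice's dimension is $d_A=2^{r+5}$. The heralded exact one-way distillable key is at least $\log_2d_A-6$ if $p$ is an algebraic number whose real conjugates all lie in $(0,1)$, and it is zero for every other $p$. Hence, in these dimensions, the undistillable states do not form a set definable in any o-minimal structure. This excludes every criterion built from finitely many semidefinite programs and entropic optimizations over systems of bounded dimension. The same dichotomy holds for zero-error, perfectly secret communication over a classical wiretap channel. Along a second curve, exact one-way distillable entanglement and the zero-error classical and quantum capacities vanish at transcendental parameters, but are within seven bits of their maximum on a dense set of roots of unity.

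## 1 Introduction

Shannon introduced both perfect secrecy [1] and communication without error [2]. Most of information-theoretic cryptography relaxes the two requirements and asks only that error and leakage vanish in the limit. With this relaxation, classical wiretap channels have a single-letter capacity formula [3, 4], and one-way key distillation from quantum states has a regularized one [5].

Singh and Wilde [6] studied the unrelaxed task. In *heralded exact* distillation Alice may declare failure, but whenever she declares success the key must be perfect. They showed that super two-extendible states, which include erased states and all full-rank states, yield no such key under one-way communication. These states have a semidefinite description on a single copy. It is natural to ask whether the class can be enlarged until the description becomes necessary and sufficient.

Earlier work shows that any answer must account for collective effects. Zero-error capacities of quantum channels can be superactivated [7, 8, 9], exact privacy can occur without exact quantum communication [10], and arbitrarily many uses of a channel with four-dimensional input may be needed to send one qubit exactly [11]. None of these facts rules out a simple criterion, because a set with a simple description can still require unbounded blocklength near its boundary. For each fixed blocklength, the existence of a zero-error code is a semialgebraic condition [12]. In the classical setting, Wiese et al. [13] asked for a positivity criterion under a weaker, nonstochastic notion of secrecy, which we do not treat.

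Here we show that no finite-letter criterion exists. We do so by solving the distillability problem completely on an explicit curve of states. The answer depends on the Galois conjugates of the parameter $p$: the rate is almost maximal at $p=2^{-1/3}$ and at every rational $p$, and it is zero at $p=2^{-1/2}$ and at every transcendental $p$ (Theorem 1). Every finite-letter upper bound is therefore almost maximal at all but finitely many points of a curve on which the true rate is almost everywhere zero (Corollary 1).

The mechanism is already present in a classical wiretap channel with eight inputs. It also leads to superactivation for classical memoryless channels (Corollary 2). A separate construction, based on a group without unique products, excludes finite-letter criteria for exact entanglement distillation and for the zero-error capacities of quantum channels (Theorem 2).

These results differ from the recent uncomputability theorems [14, 15], which concern other capacities and let the dimension vary. They also differ from the noncomputability of the classical zero-error capacity as a function of real transition probabilities [16]. That capacity depends only on which probabilities vanish, and this pattern is constant along our classical curve. O-minimality has also been used to study formulas for a classical capacity in [17]. We do not prove undecidability for states with rational entries.

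Our converse applies orthogonal representations, in the sense of Lovász [18], after a field embedding. Our protocols carry out addition, multiplication and inversion on configurations of input distributions, in the spirit of von Staudt's constructions in projective geometry.

## 2 Exact one-way key distillation

Logarithms are to base two, and $[i]:=|i\rangle\langle i|$. Eve holds a purification of the shared state and hears all messages. A perfect key of size $k$ corresponds to a private state [19],

$$\gamma^k=\frac1k\sum_{i,j=0}^{k-1}|ii\rangle\langle jj|\otimes U_i\omega U_j^\dagger ,\tag{1}$$

where $\omega$ is a state of Alice's and Bob's shield systems and the $U_i$ are unitaries.

**Definition 1** ([6]). Let $K^{(1),\to}_D(\rho)$ be the supremum of $q\log k$ over one-way LOCC channels from Alice to Bob in which Alice raises a success flag with probability $q$ and the output, given success, has the form (1). The *heralded exact one-way distillable key* is

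$$K_D^\to(\rho):=\liminf_{n\to\infty}\frac1nK_D^{(1),\to}(\rho^{\otimes n}).$$

Requiring a maximally entangled output defines $E_D^\to(\rho)$. One has $E_D^\to\le K_D^\to\le\log d_A$.

All our states are Choi states of channels. The *operator system* of a channel with Kraus operators $K_i$ is $S=\operatorname{span}\{K_i^\dagger K_j\}$ [20]. An *exact code* of length $n$ for $S$ is a pair of input states $\sigma_0,\sigma_1$ such that

$$\sigma_0M\sigma_1=0\quad\text{and}\quad\operatorname{Tr}[M\sigma_0]=\operatorname{Tr}[M\sigma_1]\qquad\text{for all }M\in S^{\otimes n}.\tag{2}$$

The first condition says that Bob's two outputs are orthogonal. The second says that Eve's two outputs are equal.

**Lemma 1.** *Let $\rho$ be the Choi state of a channel with operator system $S$. Then $K_D^{(1),\to}(\rho^{\otimes n})>0$ if and only if $S$ has an exact code of length $n$.*

**Proof.** See Appendix A. ∎

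Suppose that $S$ contains $I$, is closed under adjoints, and is spanned by a given finite list of contractions. Let $T_1,\dots,T_L$ be the Hermitian real and imaginary parts of these contractions. The channel with Kraus operators

$$K_{\ell,\pm}=|\ell,\pm\rangle\otimes\sqrt{(I\pm T_\ell)/2L}\tag{3}$$

has operator system $S$, and it depends semialgebraically on the list.

A *wiretap channel* $W$ is a pair of discrete memoryless channels with a common input, one to Bob and one to Eve. Two inputs are *confusable*, written $x\sim x'$, if they can produce the same output for Bob. In particular, $x\sim x$. We write $w_x$ for Eve's output distribution on input $x$. Two words are confusable if they are confusable in every position, and $w_{x_1\cdots x_n}=w_{x_1}\otimes\cdots\otimes w_{x_n}$.

For real vectors $u,v$ indexed by words of length $n$, we write

- $u\perp v$ if no word in the support of $u$ is confusable with a word in the support of $v$;
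- $u\equiv v$ if $\sum_xu(x)w_x=\sum_xv(x)w_x$.

An *exact code* for $W$ is a pair of probability distributions with $u\perp v$ and $u\equiv v$. The zero-error perfect-secrecy capacity $P_0(W)$ is the supremum of $\frac1n\log k$ over families of $k$ distributions on words of length $n$ that satisfy both relations pairwise.

To give Eve a purification without changing the problem, we attach a qubit to the input and set

$$S_W:=\operatorname{span}\Big\{\sum_xw_x(z)[x]\otimes I_2,\quad|x\rangle\langle x'|\otimes P\Big\}.\tag{4}$$

Here $z$ ranges over Eve's outputs, $(x,x')$ over confusable pairs, and $P$ over the three traceless Pauli matrices. Let $\rho_W$ be the Choi state of the channel (3) for this list. Traceless matrices play a similar role in [7, 10].

**Lemma 2.** *The operator system $S_W$ has an exact code of length $n$ if and only if $W$ does.*

**Proof.** See Appendix B. ∎

## 3 Conjugate orthogonal representations

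An exact code gives a linear dependence among Eve's distributions. Linear dependence survives any field embedding, including one that sends probabilities to negative numbers. This observation is the source of our converse.

**Definition 2.** Let $F\subseteq\mathbb R$ be a field containing Eve's transition probabilities, and let $\varphi:F\to\mathbb R$ be a field embedding, applied to vectors entrywise. A wiretap channel is *$\varphi$-orthogonal* if some real inner product makes $\varphi(w_x)$ and $\varphi(w_{x'})$ orthogonal whenever $x\not\sim x'$.

**Lemma 3.** *For a fixed $\varphi$, products of $\varphi$-orthogonal wiretap channels are $\varphi$-orthogonal. A $\varphi$-orthogonal wiretap channel has no exact code of any length.*

**Proof.** See Appendix C. ∎

For each $\varphi$, the condition is a semidefinite feasibility problem. The arithmetic enters through the choice of $\varphi$.

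## 4 An arithmetic criterion for exact one-way distillable key

For $p\in(0,1)$, let $W^p$ be the following wiretap channel with inputs $\mathsf a_g,\mathsf b_g,\mathsf c_g,\mathsf d_g$, where $g\in\{1,2\}$.

Bob receives $g$ and two bits. The first bit is $0$ on input $\mathsf a_g$ and $1$ on input $\mathsf b_g$. The second bit is $0$ on $\mathsf c_g$ and $1$ on $\mathsf d_g$. In each case the unspecified bit is uniformly random. The non-confusable pairs are thus $\{\mathsf a_g,\mathsf b_g\}$, $\{\mathsf c_g,\mathsf d_g\}$, and all pairs with different $g$.

Eve receives $g$ and one bit, which equals $1$ with the following probability.

| | $\mathsf a_g$ | $\mathsf b_g$ | $\mathsf c_g$ | $\mathsf d_g$ |
|---|---|---|---|---|
| $g=1$ | $0$ | $1/2$ | $1$ | $1/3$ |
| $g=2$ | $1/2$ | $p$ | $1$ | $0$ |

Let $\mathbb A$ be the set of algebraic numbers $p\in(0,1)$ whose minimal polynomial over $\mathbb Q$ has no real root outside $(0,1)$. This set is countable and contains every rational number in $(0,1)$. Both $\mathbb A$ and its complement are therefore dense in the interval.

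**Proposition 1.** *The channel $W^p$ has an exact code of some length if and only if $p\in\mathbb A$.*

**Proof.** See Appendix D. ∎

These codes can be very long, so they give no uniform bound on the rate. We therefore add a channel that has no exact code of its own but turns one secret bit into $r$ secret bits.

Let $m=2^r$. The wiretap channel $H^r$ has inputs $(i,s)\in\{1,\dots,m\}\times\{0,1\}$. Bob receives $(y_0,y_1)$, where $y_s=i$ and $y_{1-s}$ is uniform in $\{1,\dots,m\}$. Eve receives a uniform $j\in\{1,\dots,m\}$ and a bit, which equals $s$ if $j=i$ and is uniform otherwise.

Set $W^{p,r}:=W^p\times H^r$ and $\rho^{p,r}:=\rho_{W^{p,r}}$. The channel has $2^{r+4}$ inputs, the state has $d_A=2^{r+5}$, and the map $p\mapsto\rho^{p,r}$ is continuous and semialgebraic.

**Theorem 1.** *Let $r\ge2$ be an integer and let $p\in(0,1)$. If $p\in\mathbb A$, then*

$$K_D^\to(\rho^{p,r})\ge r-1=\log d_A-6\qquad\text{and}\qquad P_0(W^{p,r})\ge r-1 .$$

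*If $p\notin\mathbb A$, then $K_D^\to(\rho^{p,r})=P_0(W^{p,r})=0$, and no one-way protocol on any number of copies yields a perfect secret bit with nonzero probability.*

**Proof.** See Appendix E. ∎

### 4.1 Finite-letter criteria

An expansion of the ordered real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals [21]. We call a set of states or channels of given dimensions, or a function of them, *finite-letter* if it is definable in some o-minimal expansion.

This is a generous definition. The real field with exponentiation is o-minimal [22], so the definition covers every finite expression built from

- polynomial and matrix inequalities, ranks and support projections;
- matrix powers and logarithms, and hence entropies and Rényi divergences;
- any fixed number of copies;
- quantifiers, suprema and infima over auxiliary systems of bounded dimension.

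The set of super two-extendible states [6] and the min-unextendible entanglement [23] are examples.

**Corollary 1.** *Fix $r\ge2$, and consider states with the dimensions of $\rho^{p,r}$.*

1. *The set $\{\rho:K_D^\to(\rho)=0\}$ is not finite-letter.*
2. *Every finite-letter $f\ge K_D^\to$ satisfies $f(\rho^{p,r})\ge\log d_A-6$ for all but finitely many $p$.*
3. *Every finite-letter $f\le K_D^\to$ satisfies $f(\rho^{p,r})\le0$ for all but finitely many $p$.*

*The same statements hold for $P_0$ along $W^{p,r}$, with the bound $r-1$ in item 2.*

**Proof.** See Appendix F. ∎

### 4.2 Superactivation of classical wiretap channels

If two classical channels have no zero-error capacity, then neither does their product. The same is true of the ordinary secrecy capacity, which is additive [4]. It fails when zero error and perfect secrecy are required together, because two channels may be $\varphi$-orthogonal only for incompatible embeddings.

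**Corollary 2.** *Let $r\ge2$, let $t\in(0,1)$ be transcendental, and put $p=t/(1+t)$ and $p'=(1-t)/(2-t)$. Then*

$$P_0(W^{p,r})=P_0(W^{p',r})=0,\qquad P_0(W^{p,r}\times W^{p',r})\ge2(r-1).$$

**Proof.** See Appendix F. ∎

### 4.3 Entanglement distillation and zero-error capacities

Write $C_0$ and $Q_0$ for the zero-error classical and quantum capacities of a quantum channel, so that $Q_0\le C_0$. To treat these capacities we need channels with no zero-error communication at all. The construction below combines Shirokov's accumulation of phases over many channel uses [11], the genericity argument of [8], an activation channel of Duan [7], and two results on torsion-free groups [24, 25].

**Theorem 2.** *For every integer $r\ge2$ there is a semialgebraic family of channels $\mathcal N^{\zeta}$, indexed by the unit circle, with input dimension $d_A=56\cdot2^r$ and Choi states $\tau^\zeta$, such that the following hold.*

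1. *If $\zeta$ is a root of unity whose order is divisible by $\operatorname{lcm}(1,\dots,14)$, then $Q_0(\mathcal N^\zeta)$ and $E_D^\to(\tau^\zeta)$ are at least $r-1>\log d_A-7$.*
2. *If $\zeta$ is transcendental, then $C_0(\mathcal N^\zeta)=K_D^\to(\tau^\zeta)=0$.*

*Consequently, in these dimensions, none of $E_D^\to$, $C_0$ and $Q_0$ has a finite-letter zero set.*

**Proof.** See Appendix G. ∎

Unlike Theorem 1, this theorem leaves the remaining algebraic parameters unclassified.

### 4.4 Approximate versus exact distillation

The dichotomy of Theorem 1 disappears once a vanishing error is allowed. Let Alice measure the letter register of $\rho^{p,r}$ and announce $s$. As shown in Appendix E, Bob then learns $i$, while $I(i;E)=0$. Since $s$ is one classical bit, $I(i;Es)\le1$. The Devetak–Winter bound [5] therefore gives an approximate one-way key rate of at least $r-1$ for every $p$. For $p\notin\mathbb A$, the only obstacle to reaching this rate exactly is the first perfect secret bit.

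## 5 Conclusion

We determined which states on an explicit curve allow heralded exact one-way key distillation. The rate jumps between zero and almost its maximum on every interval, according to the real conjugates of the parameter. No finite-letter extension of the no-go theorem of [6] can therefore be complete. Finite-letter criteria also fail for exact secrecy over classical wiretap channels, for exact one-way entanglement distillation, and for the zero-error classical and quantum capacities of quantum channels.

Membership in $\mathbb A$ can be decided from a minimal polynomial, so our examples leave open whether exact distillability is decidable for states with algebraic entries. It would also be interesting to identify the wiretap channels for which Lemma 3 is the only obstruction to an exact code.

## A Proof of Lemma 1

*Claim: $K_D^{(1),\to}(\rho^{\otimes n})>0$ if and only if $S$ has an exact code of length $n$.*

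Replacing the channel by its $n$th tensor power, we may take $n=1$. Let $\mathcal N$ be the channel, $d$ its input dimension, and $V=\sum_iK_i\otimes|i\rangle_E$. Then $|\psi\rangle=(I\otimes V)|\Phi^d\rangle$ purifies $\rho$, where $\Phi^d$ is maximally entangled. If Alice obtains a measurement outcome with effect $P$, Bob and Eve are left with the unnormalized state

$$d^{-1}\,VP^TV^\dagger .\tag{5}$$

We have $\operatorname{Tr}[\mathcal N(\sigma_0)\mathcal N(\sigma_1)]=\sum_{i,j}\|\sqrt{\sigma_0}K_i^\dagger K_j\sqrt{\sigma_1}\|_2^2$, and Eve's output on $\sigma$ has entries $\operatorname{Tr}[K_j^\dagger K_i\sigma]$. This justifies the interpretation of (2) given in Section 2.

**From a protocol to a code.** The successful part of a protocol has the form $\sum_y\mathcal E^y\otimes\mathcal D^y$, with each $\mathcal E^y$ completely positive and each $\mathcal D^y$ a channel. Suppose that it maps $\rho$ to $q\gamma^k$ with $q>0$ and $k\ge2$. Fix $y$ such that $\xi=(\mathcal E^y\otimes\mathcal D^y\otimes\mathrm{id}_E)(\psi)\ne0$.

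The marginal of $\xi$ on Alice and Bob is supported within the support of $\gamma^k$. Hence $\xi$ is a mixture of vectors of the form $\sum_i|ii\rangle\otimes(U_i\otimes I_E)|\chi\rangle$. For each such vector the two key values agree, and Eve's unnormalized state given the value $i$ does not depend on $i$. The same then holds for $\xi$.

Put $P_i=(\mathcal E^y)^\dagger([i]\otimes I)$ and $Q_j=(\mathcal D^y)^\dagger([j]\otimes I)$. By (5), Eve's outputs on $P_0^T$ and $P_1^T$ are equal and nonzero, so these two operators have the same positive trace. Moreover, $\{Q_j\}$ is a POVM with $\operatorname{Tr}[Q_j\mathcal N(P_i^T)]=0$ for $i\ne j$. Thus $\mathcal N(P_0^T)$ and $\mathcal N(P_1^T)$ are orthogonal. Normalizing $P_0^T$ and $P_1^T$ gives an exact code.

**From a code to a protocol.** Alice measures with the effects $\sigma_0^T/2$, $\sigma_1^T/2$ and $I-(\sigma_0+\sigma_1)^T/2$. She announces success on the first two outcomes, which have the same positive probability. By (5) and (2), Bob can determine which of the two occurred, and Eve's state is the same for both. This is a perfect secret bit.

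Finally, any one-way protocol that ends in a perfect key yields a private state [19]. Perform all local operations coherently and keep the ancillas as shields. Given a successful message $y$, the joint state is $k^{-1/2}\sum_i|ii\rangle|\chi_i^y\rangle$, where Eve's marginal of $\chi_i^y$ does not depend on $i$. Uhlmann's theorem gives $|\chi^y_i\rangle=U_i^y|\chi^y_0\rangle$ for unitaries $U_i^y$ on the shields. Storing $y$ in the shields gives (1) with $U_i=\bigoplus_yU_i^y$. ∎

## B Proof of Lemma 2

*Claim: $S_W$ has an exact code of length $n$ if and only if $W$ does.*

Call a space of matrices *transitive* if for all nonzero vectors $\alpha,\beta$ it contains a matrix $M$ with $\langle\alpha|M|\beta\rangle\ne0$. Let $M_m$ denote all $m\times m$ matrices, and let $\mathfrak{sl}_2$ denote the traceless $2\times2$ matrices. Versions of the next fact appear in [7, 10].

**Lemma 4.** *If $S$ is transitive, then so are $S\otimes M_m$ and $S\otimes\mathfrak{sl}_2$. In particular, $\mathfrak{sl}_2^{\otimes n}$ is transitive.*

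**Proof.** Write $\alpha=\sum_i\alpha_i\otimes|i\rangle$ and $\beta=\sum_j\beta_j\otimes|j\rangle$. For $M_m$, pick $i,j$ with $\alpha_i\ne0$ and $\beta_j\ne0$, and use a matrix $M\otimes|i\rangle\langle j|$.

For $\mathfrak{sl}_2$, note that $T=(|0\rangle+\lambda|1\rangle)(\langle1|-\lambda\langle0|)$ is traceless. For real $\lambda$,

$$\langle\alpha|M\otimes T|\beta\rangle=\langle\alpha_0+\lambda\alpha_1|M|\beta_1-\lambda\beta_0\rangle .$$

Both vectors on the right are nonzero for all but at most two values of $\lambda$, and transitivity of $S$ then applies. ∎

For a distribution $u$ on words of length $n$, put $\hat u=\sum_xu(x)[x]\otimes I/2^n$. Let $M$ be a tensor product of $n$ operators from the list (4).

The block $(x,x')$ of $M$ vanishes unless $x\sim x'$. Also, $\operatorname{Tr}[M\hat u]$ is zero if some factor of $M$ contains a traceless Pauli matrix, and otherwise it is an entry of $\sum_xu(x)w_x$. Hence, for all $M\in S_W^{\otimes n}$,

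$$u\perp v\ \Rightarrow\ \hat uM\hat v=0,\qquad u\equiv v\ \Rightarrow\ \operatorname{Tr}[M\hat u]=\operatorname{Tr}[M\hat v].\tag{6}$$

An exact code for $W$ therefore gives one for $S_W$.

Conversely, let $\sigma_0,\sigma_1$ be an exact code for $S_W$, and set $u_i(x)=\operatorname{Tr}[([x]\otimes I)\sigma_i]$. The second condition in (2), applied to products of the first type of operator in (4), gives $u_0\equiv u_1$.

Suppose that $u_0(x)>0$ and $u_1(x')>0$ for confusable words $x,x'$. Choose $\alpha\in\operatorname{supp}\sigma_0$ and $\beta\in\operatorname{supp}\sigma_1$ whose components $\alpha_x,\beta_{x'}\in(\mathbb C^2)^{\otimes n}$ are nonzero. Since $|x\rangle\langle x'|\otimes\mathfrak{sl}_2^{\otimes n}\subseteq S_W^{\otimes n}$, the first condition in (2) gives $\langle\alpha_x|T|\beta_{x'}\rangle=0$ for all $T\in\mathfrak{sl}_2^{\otimes n}$. This contradicts Lemma 4, so $u_0\perp u_1$. ∎

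## C Proof of Lemma 3

*Claim: $\varphi$-orthogonality is preserved by products and excludes exact codes.*

Two non-confusable inputs of a product channel are non-confusable in at least one factor. Since $\varphi(w\otimes w')=\varphi(w)\otimes\varphi(w')$, the tensor product of the inner products shows that the product channel is $\varphi$-orthogonal. It therefore suffices to exclude codes of length one.

For a set $P$ of inputs, let $\operatorname{rk}P$ be the rank of the matrix with columns $w_x$, $x\in P$. Suppose that $u,v$ is an exact code with supports $P$ and $Q$. The nonzero vector $\sum_xu(x)w_x=\sum_xv(x)w_x$ lies in both column spans, so

$$\operatorname{rk}(P\cup Q)<\operatorname{rk}P+\operatorname{rk}Q .$$

A field embedding preserves the vanishing and nonvanishing of minors, and hence it preserves all three ranks. After $\varphi$ is applied, however, the two spans are orthogonal and their dimensions add. This is a contradiction. ∎

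## D Proof of Proposition 1

*Claim: $W^p$ has an exact code if and only if $p\in\mathbb A$.*

### D.1 No code exists outside $\mathbb A$

Let $p\notin\mathbb A$. There is an embedding $\varphi:\mathbb Q(p)\to\mathbb R$ with $\tilde p:=\varphi(p)\notin[0,1]$. If $p$ is transcendental, send it to $p+1$. If $p$ is algebraic, send it to a real conjugate outside $(0,1)$. This conjugate is neither $0$ nor $1$, since a rational number has no conjugate other than itself.

Eve's space is $\mathbb R^2\oplus\mathbb R^2$, with one summand for each $g$. Give it the positive definite Gram matrix

$$\begin{pmatrix}1&-1\\-1&2\end{pmatrix}\oplus\begin{pmatrix}|\tilde p|&0\\0&|1-\tilde p|\end{pmatrix}.$$

Vectors with different $g$ are orthogonal.

For $g=1$, the two non-confusable pairs are proportional to $\{(1,0),(1,1)\}$ and $\{(0,1),(2,1)\}$. Both pairs are orthogonal.

For $g=2$, they are proportional to $\{(0,1),(1,0)\}$ and $\{(1,1),(1-\tilde p,\tilde p)\}$. The first pair is clearly orthogonal. The second has inner product $|\tilde p|(1-\tilde p)+|1-\tilde p|\tilde p$, which vanishes because $\tilde p$ and $1-\tilde p$ have opposite signs.

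Thus $W^p$ is $\varphi$-orthogonal, and Lemma 3 applies.

### D.2 Arithmetic with input distributions

This subsection applies to any wiretap channel. Consider four nonzero nonnegative vectors $a,b,c,d$ on words of a common length, such that $a\perp b$ and $c\perp d$. We call the quadruple

- a *frame of value $y$* if $b\equiv a+c$ and $d\equiv ya+c$;
- an *increment of value $z$* if $a\equiv b+c$ and $d\equiv za+b$.

The values $y$ and $z$ are real and may be negative.

**Lemma 5.** *Suppose that there is a frame of value $y$.*

1. *If $y>1$, there is an increment of value $1/(y-1)$.*
2. *If there is an increment of value $z$, there is a frame of value $y+z$.*
3. *If there is an increment of value $z$ and $y>0$, there is a frame of value $y(1+z)$.*
4. *If $y=0$, there is an exact code.*

**Proof.** Let $(a,b,c,d)$ be the frame and $(a',b',c',d')$ the increment. We write tensor products by juxtaposition. The relation $\equiv$ respects linear combinations and tensor products. Also, $uu'\perp vv'$ whenever $u\perp v$ or $u'\perp v'$.

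*Item 1.* Put $z=1/(y-1)$, so that $zy=z+1$. The quadruple $(b,a,c,zd)$ is an increment of value $z$, because $b\equiv a+c$ and $zd\equiv z(a+c)+a\equiv zb+a$.

*Item 2.* Define

$$a''=aa',\qquad b''=ba'+ab',\qquad c''=cc'+bb',\qquad d''=da'+ad'.$$

We have $a''\perp b''$ because $a\perp b$ and $a'\perp b'$. For $c''\perp d''$ there are four pairs of terms:

| terms | reason |
|---|---|
| $cc'\perp da'$ | $c\perp d$ |
| $cc'\perp ad'$ | $c'\perp d'$ |
| $bb'\perp da'$ | $b'\perp a'$ |
| $bb'\perp ad'$ | $b\perp a$ |

On Eve's side,

$$\begin{aligned}
c''&\equiv cc'+(a+c)b'\equiv ca'+ab',\\
b''&\equiv(a+c)a'+ab'\equiv a''+c'',\\
d''&\equiv(ya+c)a'+a(za'+b')\equiv(y+z)a''+c''.
\end{aligned}$$

*Item 3.* Define

$$a''=aa',\qquad b''=bc'+ab',\qquad c''=cc',\qquad d''=dc'+y\,ad'.$$

These vectors are nonnegative because $y>0$. The relations $a\perp b$ and $a'\perp b'$ give $a''\perp b''$, while $c\perp d$ and $c'\perp d'$ give $c''\perp d''$. Moreover,

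$$\begin{aligned}
b''&\equiv(a+c)c'+ab'\equiv a''+c'',\\
d''&\equiv(ya+c)c'+ya(za'+b')\equiv y(1+z)a''+c''.
\end{aligned}$$

*Item 4.* Here $c\perp d$ and $c\equiv d$. The second relation forces $c$ and $d$ to have the same total mass, so normalizing them gives an exact code. ∎

### D.3 A code exists on $\mathbb A$

We identify each input letter with its point mass. If $p=1/2$, then $\mathsf a_2,\mathsf b_2$ is an exact code. Flipping Eve's bit for $g=2$ and exchanging $\mathsf c_2$ with $\mathsf d_2$ replaces $p$ by $1-p$, and $\mathbb A$ is invariant under this map. We may therefore assume that $p<1/2$.

Put $t=p/(1-p)\in(0,1)$ and $F=\mathbb Q(t)$. Since $p\in\mathbb A$, the field $F$ is a number field and $t$ is *totally positive*, meaning positive under every real embedding of $F$. Inequalities between elements of $F$ refer to the given inclusion $F\subset\mathbb R$.

The channel supplies two starting quadruples.

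- The quadruple $(\mathsf a_1,\,2\mathsf b_1,\,\mathsf c_1,\,3\mathsf d_1)$ gives Eve the vectors $(1,0),(1,1),(0,1),(2,1)$. It is a frame of value $2$.
- The quadruple $(2\mathsf a_2,\,(1+t)\mathsf b_2,\,(1-t)\mathsf c_2,\,(1-t)\mathsf d_2)$ gives her $(1,1),(1,t),(0,1-t),(1-t,0)$. It is an increment of value $-t$.

By Lemma 5(1), there is also an increment of value $1$.

Let $\mathcal M$ be the set of nonempty finite sums of positive increment values lying in $F$. Let $\mathcal C=\mathbb Q_{>0}\,\mathcal M$. This set contains $1$ and is closed under positive rational combinations. For each $\mu\in\mathcal C$ there are arbitrarily large integers $N$ with $N\mu\in\mathcal M$. For these $N$, Lemma 5(2) shows that $2+N\mu$ is a frame value. The limits below run along such $N$.

We claim that $\mathcal C$ contains every totally positive element of $F$. Embed $F$ in $\mathcal V=F\otimes_{\mathbb Q}\mathbb R\cong\mathbb R^{r_1}\times\mathbb C^{r_2}$ by its real and complex embeddings. The closure $\overline{\mathcal C}$ in $\mathcal V$ is a convex cone. Let

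$$G=\{g\in\mathcal V^\times:g\overline{\mathcal C}=\overline{\mathcal C}\}.$$

This is a closed subgroup of the group $\mathcal V^\times$ of invertible elements. Since $1\in\mathcal C$, we have $G\subseteq\overline{\mathcal C}$.

**Step 1: the cone is closed under inversion.** For $\mu\in\mathcal C$, Lemma 5(1) shows that $z_N=1/(1+N\mu)$ is a positive increment value. As $Nz_N\to1/\mu$ in $\mathcal V$, we get $1/\mu\in\overline{\mathcal C}$. By continuity, $\overline{\mathcal C}$ contains the inverse of each of its invertible elements.

**Step 2: $1+z\in G$ for every increment value $z\in F$ with $z>-1$.** Let $\mu\in\mathcal C$. By Lemma 5(3), $y_N=(2+N\mu)(1+z)$ is a frame value, and it exceeds $1$ for large $N$. Hence $N/(y_N-1)\in\mathcal C$, and these elements converge to $1/(\mu(1+z))$. Step 1 gives $(1+z)\mu\in\overline{\mathcal C}$. Thus $(1+z)\overline{\mathcal C}\subseteq\overline{\mathcal C}$.

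Applying this inclusion to $1/\mu$ and inverting gives $\mu/(1+z)\in\overline{\mathcal C}$. This proves the reverse inclusion.

**Step 3: the cone has nonempty interior.** By Step 2, $1-t\in G$. All powers of $1-t$ therefore lie in $\overline{\mathcal C}$, and they span $\mathcal V$.

**Step 4: $G$ is open.** With $z_N$ as in Step 1, Step 2 gives $(1+z_N)^N\in G$. These elements converge to $\exp(1/\mu)$, which therefore lies in $G$. By continuity, $\exp(1/\mu)\in G$ for every invertible $\mu\in\overline{\mathcal C}$.

Inversion and the exponential are open maps, so by Step 3 the group $G$ contains a nonempty open set. It is thus an open subgroup, and it contains the identity component $\mathbb R_{>0}^{r_1}\times(\mathbb C^\times)^{r_2}$ of $\mathcal V^\times$.

**Step 5: from the closure to $\mathcal C$.** By Step 4, a totally positive $\nu\in F$ is an interior point of $\overline{\mathcal C}$. Choose a full-dimensional simplex in $\overline{\mathcal C}$ with $\nu$ in its interior. After a small perturbation, its vertices lie in $\mathcal C$ and $\nu$ is still interior. The barycentric coordinates of $\nu$ are positive, and they are rational because all these points lie in $F$. Hence $\nu\in\mathcal C$, which proves the claim.

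To finish, choose a positive integer $L$ such that $Lt-2$ is totally positive. By the claim, $N(Lt-2)\in\mathcal M$ for some integer $N\ge1$. Start from the frame of value $2$. Using Lemma 5(2), add the increments that sum to $N(Lt-2)$, then $2N-2$ increments of value $1$, and then $NL$ increments of value $-t$. The resulting frame has value

$$2+N(Lt-2)+(2N-2)-NLt=0 .$$

Lemma 5(4) gives an exact code. ∎

## E Proof of Theorem 1

*Claim: both rates are at least $r-1$ on $\mathbb A$, and no perfect secret bit can be obtained outside $\mathbb A$.*

In $H^r$, the inputs $(i,s)$ and $(i',s')$ are non-confusable exactly when $s=s'$ and $i\ne i'$. Eve's distributions are

$$w_{(i,s)}=e+(-1)^sf_i,\qquad f_i=\frac{\delta_{(i,0)}-\delta_{(i,1)}}{2m},\tag{7}$$

where $e$ is uniform and the $\delta$'s are point masses on her output alphabet.

**The case $p\notin\mathbb A$.** The vectors $e,f_1,\dots,f_m$ are linearly independent. Define

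$$\langle e,e\rangle=1,\qquad\langle e,f_i\rangle=0,\qquad\langle f_i,f_i\rangle=m,\qquad\langle f_i,f_{i'}\rangle=-1\quad(i\ne i').$$

The Gram matrix of the $f_i$ has eigenvalues $1$ and $m+1$. These formulas therefore define an inner product, which we extend to Eve's whole space. For $i\ne i'$ we get $\langle w_{(i,s)},w_{(i',s)}\rangle=1-1=0$.

The entries in (7) are rational, so $H^r$ is $\varphi$-orthogonal for every $\varphi$. By Appendix D.1 and Lemma 3, $W^{p,r}$ has no exact code, and so $P_0(W^{p,r})=0$. Lemmas 1 and 2 then give $K_D^{(1),\to}((\rho^{p,r})^{\otimes n})=0$ for every $n$.

**The case $p\in\mathbb A$: the state.** By Proposition 1, $W^p$ has an exact code of some length $n_0$. Fixing the input of $H^r$ turns it into a code for $W^{p,r}$. By Lemma 2 and Appendix A, a block of $n_0$ copies of $\rho^{p,r}$ yields a perfect secret bit with some probability $q>0$.

Given $n$ copies, Alice tries this on $\lfloor\sqrt n\rfloor$ blocks and announces the first one that succeeds. If none succeeds, she declares failure. The blocks are independent, so the announcement does not affect the secrecy of the bit. The success probability tends to one.

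Now suppose that the parties share a perfect key of at least one bit. Alice measures the letter register of a fresh copy and obtains a uniform letter $(x,i,s)$, where $x$ is an input of $W^p$. By (5), Bob and Eve hold the channel outputs on $[x,i,s]\otimes I/2$. Alice announces $s\oplus\kappa$, where $\kappa$ is one bit of the key, and $\kappa$ is then removed from the key.

Bob recovers $s$. For fixed $s$, letters with different $i$ are non-confusable, so by (6) he can determine $i$ without error.

The announcement is uniform and independent of $(x,i,s)$, the remaining key and all of Eve's systems, taken together. By (7), the uniform distributions over $(x,s)$ with $i$ fixed are related by $\equiv$ for all values of $i$. By (6), Eve's new system is then independent of $i$.

Appending $i$ therefore gives a perfect key that is $r-1$ bits longer than before. Repeating the step on every remaining copy yields $1+(r-1)(n-n_0\lfloor\sqrt n\rfloor)$ bits. All messages go from Alice to Bob, and the last paragraph of Appendix A converts the key into a private state. Hence $K_D^\to(\rho^{p,r})\ge r-1$.

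**The case $p\in\mathbb A$: the wiretap channel.** Alice draws independent uniform bits $\kappa_1,\dots,\kappa_{n+1}$ and sends $\kappa_1$ with the exact code. In the $j$th of $n$ further uses, she fixes the input of $W^p$ and sets $s=\kappa_j$. She lets $i$ encode $\kappa_{j+1}$ together with $r-1$ message bits. Bob decodes these uses in order, without error.

Eve's output on the initial block does not depend on $\kappa_1$. By (7), averaging over $\kappa_1$ makes her output from the next use of $H^r$ uniform, whatever the value of $i$. The bit $\kappa_2$ then affects only the following use, and we average over it in the same way. By induction, Eve's distribution does not depend on the message. The rate $(r-1)n/(n+n_0)$ tends to $r-1$. ∎

## F Proofs of Corollaries 1 and 2

**Corollary 1.** The curve $p\mapsto\rho^{p,r}$ is semialgebraic. The preimage of any finite-letter set under this curve is therefore a finite union of points and intervals.

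By Theorem 1, the preimage of $\{K_D^\to=0\}$ is $(0,1)\setminus\mathbb A$. This set is infinite and contains no interval, which proves item 1.

If $f\ge K_D^\to$, the set $\{p:f(\rho^{p,r})<r-1\}$ contains no rational number. If $f\le K_D^\to$, the set $\{p:f(\rho^{p,r})>0\}$ is contained in the countable set $\mathbb A$. Neither set contains an interval, so both are finite when $f$ is finite-letter. The argument for $P_0$ is identical. ∎

**Corollary 2.** Both $p$ and $p'$ are transcendental, so the individual capacities vanish by Theorem 1.

We have $p/(1-p)=t$ and $p'/(1-p')=1-t$. The two starting quadruples in Appendix D.3 exist for every parameter in $(0,1)$, algebraic or not. Fixing the unused input components, we find that the product channel has a frame of value $2$ and increments of values $-t$ and $-(1-t)$. Adding each increment twice gives a frame of value zero, and hence an exact code.

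Send two secret bits with this code, and run the last protocol of Appendix E on each of the two copies of $H^r$. The resulting rate is $2(r-1)$. ∎

## G Proof of Theorem 2

We use two published facts.

- There is a torsion-free, finitely generated, virtually abelian group $\Gamma$ with a subset $\Sigma$ of $14$ elements such that every $h\in\Sigma\Sigma$ has at least two representations $h=gg'$ with $g,g'\in\Sigma$ [24].
- The complex group algebra of a torsion-free polycyclic-by-finite group has no zero divisors [25]. This applies to every finite direct product of copies of $\Gamma$ and its opposite group.

### G.1 Construction

Let $N=\operatorname{lcm}(1,\dots,14)$. Each $h\in\Sigma\Sigma$ has $n_h$ representations, where $2\le n_h\le14$. Number them by $\ell=0,\dots,n_h-1$, and give the $\ell$th one the exponent $k(g,g')=\ell N/n_h$. For $|\zeta|=1$, define

$$T_h(\zeta)=\sum_{g,g'\in\Sigma:\ gg'=h}\zeta^{k(g,g')}|g\rangle\langle g'|,$$

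$$S(\zeta)=I_2\otimes M_{14}+\operatorname{span}_h\big\{|0\rangle\langle1|\otimes T_h(\zeta),\ \ |1\rangle\langle0|\otimes T_h(\zeta)^\dagger\big\}.$$

With $m=2^r$, let $R=\mathbb CI+\mathfrak{sl}_2\otimes M_m$. This operator system provides the activation found by Duan [7].

Both spaces are spanned by contractions built from matrix units, Pauli matrices and the $T_h(\zeta)$. Let $\mathcal N^\zeta$ be the tensor product of the channels (3) for $S(\zeta)$ and for $R$. Its input dimension is $28\cdot2m=56\cdot2^r$, and it depends semialgebraically on $\zeta$.

### G.2 Roots of unity

Let $\zeta$ have order $nN$, so that $\zeta^n$ is a primitive $N$th root of unity. Put $|\alpha\rangle=14^{-1/2}\sum_{g\in\Sigma}|g\rangle^{\otimes n}$.

The number $\langle\alpha|T_{h_1}(\zeta)\otimes\cdots\otimes T_{h_n}(\zeta)|\alpha\rangle$ is zero unless all $h_j$ equal a single $h$. In that case it equals

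$$\frac1{14}\sum_{\ell=0}^{n_h-1}\big(\zeta^{nN/n_h}\big)^\ell=0,$$

because $\zeta^{nN/n_h}$ is a primitive $n_h$th root of unity and $n_h\ge2$.

Set $|\phi_i\rangle=|i\rangle^{\otimes n}\otimes|\alpha\rangle$ for $i=0,1$. The computation shows that $\langle\phi_0|M|\phi_1\rangle=0$ for all $M\in S(\zeta)^{\otimes n}$. Only products of elements of $I_2\otimes M_{14}$ contribute to $\langle\phi_i|M|\phi_i\rangle$, and they give the same value for $i=0$ and $i=1$. These are the Knill–Laflamme conditions [26], so $n$ channel uses transmit one qubit exactly.

On the Choi state, Alice can project onto the complex conjugate of the code space. With positive probability this gives one exact ebit. As in Appendix E, $o(n')$ out of $n'$ copies suffice to raise the probability to $1-o(1)$.

Next consider the channel (3) for $R$, whose input consists of a qubit and an $m$-dimensional system. The partial trace over the qubit of any element of $R$ is a multiple of $I_m$. Hence, if the qubit is maximally mixed and uncorrelated with the rest of the input, Eve is decoupled from the $m$-dimensional input and its reference. If Bob holds the purification of the qubit, Uhlmann's theorem lets him recover the $m$-dimensional input exactly.

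For the channel, Alice arranges this by using her half of a shared ebit as the qubit input. She then transmits $r$ qubits, one of which is half of the ebit needed for the next use.

For the Choi state, she spends one ebit to teleport her reference qubit to Bob, and the parties obtain $r$ ebits.

In both cases the net gain is $r-1$ per copy. This proves item 1.

### G.3 Transcendental parameters

We first show that $S(1)^{\otimes n}$ is transitive. Write nonzero vectors as $\alpha=\sum_u|u\rangle\otimes\alpha_u$ and $\beta=\sum_v|v\rangle\otimes\beta_v$, with $u,v\in\{0,1\}^n$. Let $u$ be the lexicographically smallest index with $\alpha_u\ne0$, and let $v$ be the largest with $\beta_v\ne0$.

For $h_1,\dots,h_n\in\Sigma\Sigma$, let $M$ be the product whose $j$th factor is

$$I_2\otimes T_{h_j}(1),\qquad|0\rangle\langle1|\otimes T_{h_j}(1),\qquad\text{or}\qquad|1\rangle\langle0|\otimes T_{h_j}(1)^\dagger,$$

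according to whether $v_j-u_j$ is $0$, $1$ or $-1$. A pair $(u',v')$ contributes to $\langle\alpha|M|\beta\rangle$ only if $v'-u'=v-u$, $u'\ge u$ and $v'\le v$. The lexicographic order on $\mathbb Z^n$ respects addition, so only $(u,v)$ contributes.

It follows that $\langle\alpha|M|\beta\rangle$ is the coefficient of $(h_1,\dots,h_n)$ in the product

$$\Big(\sum_{g\in\Sigma^n}\overline{\alpha_u(g)}\,g\Big)\Big(\sum_{g'\in\Sigma^n}\beta_v(g')\,g'\Big)\in\mathbb C[\Gamma_1\times\cdots\times\Gamma_n].$$

Here $\Gamma_j$ is the opposite group of $\Gamma$ if $v_j-u_j=-1$, and it is $\Gamma$ otherwise. Both factors are nonzero, so by [25] some coefficient of the product is nonzero. Thus $S(1)^{\otimes n}$ is transitive.

Extend $S(\zeta)$ to all $\zeta\in\mathbb C^\times$ by replacing $T_h(\zeta)^\dagger$ with $T_h(1/\zeta)^T$. The space $S(\zeta)^{\otimes n}$ fails to be transitive exactly when a system of bilinear equations in $(\overline\alpha,\beta)$, with coefficients in $\mathbb Q[\zeta,\zeta^{-1}]$, has a solution in a product of projective spaces. By elimination theory, the set of such $\zeta$ is the common zero set in $\mathbb C^\times$ of polynomials with rational coefficients. This set omits $1$, so one of the polynomials is nonzero and the set contains only algebraic numbers.

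For transcendental $\zeta$, every $S(\zeta)^{\otimes n}$ is therefore transitive. By Lemma 4, so is $(S(\zeta)\otimes\mathfrak{sl}_2\otimes M_m)^{\otimes n}$, and hence so is the larger space $(S(\zeta)\otimes R)^{\otimes n}$. No two inputs of $(\mathcal N^\zeta)^{\otimes n}$ then have orthogonal outputs. This gives $C_0(\mathcal N^\zeta)=0$, and Lemma 1 gives $K_D^\to(\tau^\zeta)=0$. This proves item 2.

The parameters in item 1 and those in item 2 are both dense in the circle. A definable subset of the circle in an o-minimal structure is a finite union of points and arcs, so it cannot be dense and also have a dense complement. Since $Q_0\le C_0$ and $E_D^\to\le K_D^\to$, the last assertion of the theorem follows. ∎
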